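# A One-Square Proof That Feature Structure Transfers

Claude

*Autonomous unpublished manuscript*

## Abstract

Source data can stabilize learning in a target domain even when the two domains are labeled in unrelated ways. Liu, Yang and Tao proved this for weighted empirical risk minimization, assuming that target observations can be approximately reconstructed from source observations. We give a shorter proof of their main theorem, with the same constant. It subtracts two optimality conditions and expands one square. The same square gives an explicit bound on the effect of the reconstruction residual, which the original statement leaves inside an $O(\cdot)$. Two examples show that the leading constant is optimal and that the residual term cannot be dropped.

## 1 Introduction

Transfer learning uses data from one domain to learn in another. A basic method minimizes a weighted average of the source and target empirical risks [Blitzer *et al.*, 2008]. The classical guarantees for this method are useful when some predictor does well in both domains.

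What do the source data provide when there is no such predictor? The main theorem of [Liu *et al.*, 2017a], their Theorem 3, shows that they provide stability. If each target observation is a linear combination of source observations with bounded coefficients, then replacing one of the $n_t$ target examples changes the target loss by $O(1/n_t)$, whatever the source labels are. A closely related result for multi-task learning appears in [Liu *et al.*, 2017b].

Proofs of this kind go back to [Bousquet and Elisseeff, 2002] and usually have two stages. They first solve for a bound on the distance between two minimizers, and then convert it into a bound on the loss. In this paper, we bound the largest relevant change of prediction directly, by expanding a square. The proof uses no auxiliary lemma and reconstructs only one target observation.

**Organization of the paper.** Section 2 fixes the setting. Section 3 compares the argument with earlier ones. Section 4 states the theorem and discusses its strength, and Section 5 concludes. The proofs are in Section A.

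## 2 Preliminaries

Examples are pairs $z=(x,y)\in\mathcal H\times\{-1,1\}$, where $\mathcal H$ is a real Hilbert space. A vector $v\in\mathcal H$ predicts $\langle v,x\rangle$ and incurs the loss $\ell(y,\langle v,x\rangle)$. As in [Liu *et al.*, 2017a], the loss is convex and differentiable in its second argument. We write $\nabla\ell$ for this derivative.

The source sample $(x_j^s,y_j^s)_{j=1}^{n_s}$ is fixed. The target sample $S_t=(z_1,\dots,z_{n_t})$ lies in a target domain $\mathcal Z$. Replacing $z_i=(x_i,y_i)$ by $z_i'=(x_i',y_i')\in\mathcal Z$ gives the sample $S_t^i$. The average losses on the source and target samples are $R_{n_s}$ and $R_{n_t}$.

Minimization is over a convex set $W\subseteq\mathcal H$, and $H\subseteq W$ is a hypothesis class containing the outputs. This covers both unconstrained minimization ($W=\mathcal H$) and minimization over a convex class ($W=H$).

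**Definition 1 (Uniform stability)** *An algorithm is $\beta$-uniformly stable on $\mathcal Z$ if, for all $S_t$ and $S_t^i$, the losses of its two outputs differ by at most $\beta$ at every point of $\mathcal Z$.*

**Definition 2 ($\sigma$-admissible)** *The loss is $\sigma$-admissible, where $\sigma>0$, if for all $v,v'\in H$,*

$$|\ell(y,\langle v,x\rangle)-\ell(y,\langle v',x\rangle)|\le\sigma|\langle v-v',x\rangle|. \tag{1}$$

**Definition 3 ($c$-strongly convex)** *The loss is $c$-strongly convex, where $c>0$, if for all $v,v'\in H$,*

$$\big(\nabla\ell(y,\langle v,x\rangle)-\nabla\ell(y,\langle v',x\rangle)\big)\langle v-v',x\rangle\ge c\langle v-v',x\rangle^2. \tag{2}$$

We require (1) and (2) only on the source sample and on $\mathcal Z$. This is weaker than requiring them at every $x\in\mathcal H$, and it avoids a degeneracy. On a convex class they imply $c|\langle v-v',x\rangle|\le2\sigma$, which holds for all $x$ only if $v=v'$.

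## 3 Earlier Proofs and Motivation

Let $w,w'$ be the outputs on $S_t,S_t^i$. Collect the changes in the source predictions in the vector

$$\Delta=\big(\langle w-w',x_j^s\rangle\big)_{j=1}^{n_s}\in\mathbb R^{n_s}.$$

The only published proof of the theorem that we know is the original one. It introduces Bregman divergences and invokes their additivity and non-negativity. It bounds a symmetrized divergence from above and below, treating losses of the forms $\ell(y-u)$ and $\ell(yu)$ separately. It then solves for $\|\Delta\|$ and passes to the test point.

Two general arguments can also be adapted to this setting.

- **Function values.** The textbook argument compares objective values through a lemma on quadratic growth around a minimizer [Shalev-Shwartz and Ben-David, 2014, Section 13.3]. The version in [Gonen and Shalev-Shwartz, 2016, Lemma 3] obtains the curvature from the data and bounds a loss difference in terms of itself.
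- **Monotone gradients.** The shortest argument we know subtracts two first-order optimality conditions. It is classical for variational inequalities [Lions and Stampacchia, 1967; Dafermos, 1988]. For a recent use in uniform stability, see [Shen *et al.*, 2026, Lemma F.14].

Even the second argument has several steps left after the subtraction. One reconstructs the two exchanged observations and applies Cauchy–Schwarz to each. One then solves for $\|\Delta\|$, which means solving a quadratic inequality when there is a residual. Finally, one reconstructs the test observation and applies Cauchy–Schwarz again.

We keep the classical subtraction and replace all the later steps by

$$0\le\|\Delta-K\gamma\|^2.$$

Here $K$ is an explicit constant, and $\gamma$ reconstructs whichever of the three observations has the largest change of prediction. Both the quadratic term and the cross term are then controlled by that change, so the expansion is a linear inequality for it.

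Completing a square is itself a standard device, used for example in the offset method of [Liang *et al.*, 2015]. The simplification here comes from applying it at this one observation.

## 4 Domain Adaptation

For $\alpha\in(0,1)$, we consider any algorithm that solves

$$\min_{v\in W}\ \alpha R_{n_t}(v)+(1-\alpha)R_{n_s}(v). \tag{3}$$

The two domains are linked by the assumption of [Liu *et al.*, 2017a], whose $r_2,\varepsilon_2$ we write as $r,\varepsilon$.

**Assumption 1** *Every target observation has a representation $x=\sum_{j=1}^{n_s}\gamma_jx_j^s+\eta$ with $\|\gamma\|\le r$ and $\|\eta\|\le\varepsilon$.*

**Theorem 1** *Under Assumption 1, let the loss be $\sigma$-admissible and $c$-strongly convex. Let $w,w'\in H$ be any solutions of (3) for $S_t,S_t^i$. Then every $(x^t,y^t)\in\mathcal Z$ satisfies*

$$|\ell(y^t,\langle w,x^t\rangle)-\ell(y^t,\langle w',x^t\rangle)|\le\frac{2\alpha n_s\sigma^2r^2}{c(1-\alpha)n_t}+2\sigma\varepsilon\|w-w'\|. \tag{4}$$

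*Moreover, for any $\kappa\ge0$ such that the residuals satisfy*

$$|\langle w-w',\eta\rangle|\le\kappa\varepsilon\|\Delta\|, \tag{5}$$

*we have*

$$|\ell(y^t,\langle w,x^t\rangle)-\ell(y^t,\langle w',x^t\rangle)|\le\frac{2\alpha n_s\sigma^2(r+\kappa\varepsilon)^2}{c(1-\alpha)n_t}. \tag{6}$$

The proof is in Section A.1.

Theorem 1 contains both inequalities of [Liu *et al.*, 2017a, Theorem 3]. Their inequality (12) is (4) with $\varepsilon=0$. Their inequality (11) is (6) with $\kappa\varepsilon$ written as $O(\varepsilon)$. Condition (5) spells out what that symbol means in their proof: it is the estimate by which their displays (25) and (29) absorb the residual.

The constant in $O(\varepsilon)$ can be given explicitly in two situations.

- Suppose the residuals lie in the span of the source observations, as they do when these span $\mathcal H$. Let $s$ be the least nonzero singular value of $X^s=[x_1^s,\dots,x_{n_s}^s]$. Then $\eta=X^s\xi$ with $\|\xi\|\le\varepsilon/s$, and $\langle w-w',\eta\rangle=\langle\xi,\Delta\rangle$. Hence (5) holds with $\kappa=1/s$.
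- Suppose $H$ has finite diameter $D$ and $r>0$. Then, for arbitrary residuals, (4) implies the bound (6) with $\kappa=c(1-\alpha)n_tD/(2\alpha n_s\sigma r)$.

The second constant depends on $n_t$. The next result shows that this dependence is unavoidable, and that the leading term is sharp.

**Proposition 1** *Fix $\alpha\in(0,1)$ and use the square loss.*

*(i) Let $\varepsilon=0$, $r>0$, and let $n_s$ be even. The ratio of the two sides of (4) can be arbitrarily close to $1$.*

*(ii) Let $\varepsilon>0$ and $0<L\le1/\varepsilon$. There is an instance with $c=2$, $\sigma=4$ and $r=1$ in which, for every $n_t$, one replacement gives $\|w-w'\|=2L$ and changes the loss by $4\varepsilon L$.*

By (ii), the residual term in (4) is optimal up to a factor of four. Part (ii) also shows that the original inequality (11) is false if its $O(\varepsilon)$ is read as uniform in $n_t$ under Assumption 1 alone. A condition such as (5) is needed for that reading, whereas (4) holds without it.

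## 5 Conclusion

The stability theorem for feature structure transfer follows from first-order optimality and the non-negativity of one square. The argument gives the optimal leading constant and allows constraints and non-unique minimizers. It also marks the limit of the effect: a residual outside the span of the source observations can cause an instability that does not decrease with the target sample size.

## A Appendix

### A.1 Proof of Theorem 1

Put

$$d=w-w',\qquad K=\frac{2\alpha n_s\sigma}{c(1-\alpha)n_t}.$$

Choose $x\in\{\pm x_i,\pm x_i',\pm x^t\}$ to maximize $\langle d,x\rangle$, and call the maximum $M$. By (1), the loss at each of $z_i$, $z_i'$ and $(x^t,y^t)$ changes by at most $\sigma M$ between $w'$ and $w$. It therefore suffices to bound $M$.

**Subtract the optimality conditions.** All slopes below are derivatives in the direction $d$. The segment from $w'$ to $w$ lies in $W$. Hence the objective for $S_t$ has slope at most $0$ at $w$, and the objective for $S_t^i$ has slope at least $0$ at $w'$. Subtract the second slope from the first, example by example.

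By (2), source example $j$ contributes at least $c\Delta_j^2$, and each shared target example contributes at least $0$. By convexity, a loss's increment from $w'$ to $w$ is at least its slope at $w'$ and at most its slope at $w$. So the loss at $z_i$ has slope at least $-\sigma M$ at $w$, and the loss at $z_i'$ has slope at most $\sigma M$ at $w'$. With the weights in (3), we get

$$0\ge\frac{(1-\alpha)c}{n_s}\|\Delta\|^2-\frac{2\alpha\sigma}{n_t}M,\qquad\text{that is,}\qquad\|\Delta\|^2\le KM. \tag{7}$$

**Expand a square.** Assumption 1 is unaffected by a change of sign, so it applies to $x$. It gives $M=\langle\gamma,\Delta\rangle+e$, where $e=\langle d,\eta\rangle$. By (7),

$$0\le\frac1K\|\Delta-K\gamma\|^2\le M-2(M-e)+K\|\gamma\|^2. \tag{8}$$

Thus $M\le K\|\gamma\|^2+2e\le Kr^2+2\varepsilon\|d\|$. Multiplying by $\sigma$ gives (4).

Under (5), we can write $e=\langle\xi,\Delta\rangle$, where $\xi$ is a multiple of $\Delta$ with $\|\xi\|\le\kappa\varepsilon$. Using $(\gamma+\xi,0)$ in place of $(\gamma,e)$ in (8) gives $M\le K(r+\kappa\varepsilon)^2$, and hence (6). ■

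### A.2 Proof of Proposition 1

The square loss $\ell(y,u)=(u-y)^2$ has $c=2$. It is $2(1+U)$-admissible when the predictions lie in $[-U,U]$.

**(i)** Take $\mathcal H=\mathbb R$ and $W=H=[-\tau,\tau]$ with $\tau>0$. Let all source observations equal $1$, with half of the labels of each sign. Put $a=r\sqrt{n_s}$ and $\mathcal Z=\{0,a\}\times\{-1,1\}$. Assumption 1 holds with $\varepsilon=0$, using $\gamma_j=r/\sqrt{n_s}$ for $a$. We may take $\sigma=2(1+\tau\max\{1,a\})$.

Let the two target samples consist of $n_t-1$ copies of $(0,1)$ and one example $(a,\pm1)$. Up to a constant, the objectives are

$$(1-\alpha)v^2+\frac{\alpha}{n_t}(av\mp1)^2.$$

Their unconstrained minimizers are $\pm\alpha a/((1-\alpha)n_t+\alpha a^2)$, which lie in $H$ for large $n_t$. At the test point $(a,1)$, the left and right sides of (4) are

$$\frac{4\alpha a^2}{(1-\alpha)n_t+\alpha a^2}\qquad\text{and}\qquad\frac{\sigma^2\alpha a^2}{(1-\alpha)n_t}.$$

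Their ratio tends to $4/\sigma^2$ as $n_t\to\infty$, and this tends to $1$ as $\tau\to0$.

**(ii)** Take $\mathcal H=\mathbb R^2$ with standard basis $e_1,e_2$, and $W=H=[-1,1]\times[-L,L]$. Let every source example be $(e_1,1)$, and let

$$\mathcal Z=\{(e_1,1),\ (\varepsilon e_2,1),\ (\varepsilon e_2,-1)\}.$$

Assumption 1 holds with $r=1$. All predictions lie in $[-1,1]$, so we may take $\sigma=4$.

Let the two target samples consist of $n_t-1$ copies of $(e_1,1)$ and one example $(\varepsilon e_2,\pm1)$. The objectives are

$$\Big(1-\frac{\alpha}{n_t}\Big)(v_1-1)^2+\frac{\alpha}{n_t}(\varepsilon v_2\mp1)^2.$$

Since $\varepsilon L\le1$, their unique minimizers over $W$ are $(1,\pm L)$. The losses of these minimizers at $(\varepsilon e_2,1)$ differ by $(1+\varepsilon L)^2-(1-\varepsilon L)^2=4\varepsilon L$. When $L=1/\varepsilon$, the same points minimize over $\mathbb R^2$, so the example also covers unconstrained minimization. ■

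## References

[Blitzer *et al.*, 2008] John Blitzer, Koby Crammer, Alex Kulesza, Fernando Pereira, and Jennifer Wortman. Learning bounds for domain adaptation. In *NIPS*, 2008.

[Bousquet and Elisseeff, 2002] Olivier Bousquet and André Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

[Dafermos, 1988] Stella Dafermos. Sensitivity analysis in variational inequalities. *Mathematics of Operations Research*, 13(3):421–434, 1988.

[Gonen and Shalev-Shwartz, 2016] Alon Gonen and Shai Shalev-Shwartz. Average stability is invariant to data preconditioning. Implications to exp-concave empirical risk minimization. *arXiv:1601.04011*, 2016.

[Liang *et al.*, 2015] Tengyuan Liang, Alexander Rakhlin, and Karthik Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*, 2015.

[Lions and Stampacchia, 1967] Jacques-Louis Lions and Guido Stampacchia. Variational inequalities. *Communications on Pure and Applied Mathematics*, 20(3):493–519, 1967.

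[Liu *et al.*, 2017a] Tongliang Liu, Qiang Yang, and Dacheng Tao. Understanding how feature structure transfers in transfer learning. In *IJCAI*, pages 2365–2371, 2017.

[Liu *et al.*, 2017b] Tongliang Liu, Dacheng Tao, Mingli Song, and Stephen J. Maybank. Algorithm-dependent generalization bounds for multi-task learning. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 39(2):227–241, 2017.

[Shalev-Shwartz and Ben-David, 2014] Shai Shalev-Shwartz and Shai Ben-David. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[Shen *et al.*, 2026] Yiyang Shen, Qihang Lin, and Weiran Wang. Learning the robustness mechanism with bilevel optimization. *arXiv:2609.35541*, 2026.
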